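# A Centered Nontangential Cutting Plane Algorithm and a Matching Deterministic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The nontangential cutting plane algorithm obtains each cut from one application of a descent map to the Lagrangian subproblem. Its original analysis gives convergence along a subsequence, with no rate. This paper treats convex programs with $m$ constraints, a compact convex ground set, and a Slater point whose error has a known bound. Let $T(\varepsilon)$ be the standard integral bound on the number of applications that solve *one* subproblem to accuracy $\varepsilon$. When the multipliers are centered and $\varepsilon$ is small, $O(mT(\varepsilon/2))$ applications in total give $\varepsilon$-optimal primal and dual solutions. For $m\ge4$, every deterministic method that reaches the ground set only through the map needs $\Omega(mT(512\varepsilon))$ applications in the worst case. For maps that close a fraction $\theta$ of the subproblem gap, this complexity is $\Theta((m/\theta)\log(1/\varepsilon))$. Without centering, for $m\ge2$ and arbitrary choices among optimal master solutions, fractions $\theta_k\in(0,1)$ guarantee subsequential convergence to optimality if and only if $\sum_k\theta_k^{(m+1)/2}=\infty$.

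**Keywords:** Cutting Plane Algorithm, Decomposition, Truncated Subproblems, Oracle Complexity

## 1. Introduction

The subject of this paper is the convex program

$$\text{P:}\quad f^*=\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ x\in X.$$

Throughout, $X\subset R^n$ is compact and convex, and $f$ and the $m$ components of $g$ are continuous and convex on $X$. A point $x_0\in X$ with $g(x_0)<0$ is given. Write $\ell(x,u)=f(x)+ug(x)$, where juxtaposition denotes the dot product. The dual problem is

$$\text{D:}\quad L^*=\max_{u\ge0}\ L(u),\qquad L(u)=\min_{x\in X}\ell(x,u),$$

and $L^*=f^*$. The minimization that defines $L(u)$ is the subproblem.

Lawphongpanich [2001] replaces the solution of the subproblem by one application of a map $\Gamma$, which assigns a nonempty subset of $X$ to each pair $(y,u)$.

**The nontangential cutting plane algorithm (NCPA)**

Step 0: Start from $x_0$ with $k=1$.

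Step 1: Find an optimal solution $(w_k,u_k)$ and optimal multipliers $\pi^k$ of the master problem

$$\mathrm M[k]:\quad\max\ w\quad\text{s.t.}\quad w\le\ell(x_i,u),\ \ i=0,\dots,k-1,\qquad u\ge0.$$

Step 2: Form $y_k=\sum_{i<k}\pi_i^kx_i$ and take $x_k\in\Gamma(y_k,u_k)$. Stop if $\ell(x_k,u_k)=w_k$. If not, increase $k$ by one and return to Step 1.

Linear programming duality and convexity show that $y_k$ is feasible to P and that

$$f^*\le f(y_k)\le w_k\le\dots\le w_1=f(x_0),\qquad\ell(y_k,u)\le w_k\quad\forall u\ge0.\tag{1}$$

Hence the gap $\Delta_k=w_k-L(u_k)$ bounds the sum of the errors $f(y_k)-f^*$ and $L^*-L(u_k)$.

Theorem 2 of Lawphongpanich [2001] uses two conditions adapted from Zangwill [1969]:

a) $\Gamma$ is closed at $(y,u)$ whenever $\ell(y,u)>L(u)$.

b) Every $x\in\Gamma(y,u)$ satisfies $\ell(x,u)\le\ell(y,u)$, strictly if $\ell(y,u)>L(u)$.

It concludes that an infinite run has a subsequence of $\{(y_k,u_k)\}$ converging to optimal solutions. It does not say how much work is required.

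Much is known when subproblems are solved accurately. NCPA is then Kelley's method, which can need a number of iterations exponential in $m$ by an example of Nemirovski (see Hiriart-Urruty and Lemaréchal [1993, Chapter XV]). The center-of-gravity method of Levin and Newman and the inscribed ellipsoid method of Tarasov et al. [1988] need $O(m\log(1/\varepsilon))$ cuts, which is optimal (Nemirovski and Yudin [1983]). Such methods tolerate subproblem errors of order $\varepsilon$ (e.g., Gladin et al. [2023]). Running $\Gamma$ to that accuracy for every cut costs roughly $m\log(1/\varepsilon)$ complete subproblem solutions.

For smooth, strongly convex problems, Xu [2021] analyzes a nested scheme of this kind. Fomin and Gasnikov [2026] avoid accurate inner solutions by carrying a strongly convex lower model from one short accelerated run to the next. Theirs is the work closest to the upper bound below.

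This paper treats *every* map satisfying (a) and (b), with no smoothness or strong convexity. Section 2 changes the choice of $u_k$ and bounds the total work by that of $O(m)$ subproblem solutions, for small $\varepsilon$. Section 3 shows that, for $m\ge4$, no deterministic method using $\Gamma$ as a black box does better, up to constant factors in the count and in $\varepsilon$. The dimension and the weakness of $\Gamma$ therefore multiply. This does not follow from lower bounds for exact subproblem solutions, such as those of Nemirovski and Yudin [1983] or Klein and Young [2002], and it appears to be new. Section 4 returns to the unchanged NCPA with $m\ge2$ and determines exactly which schedules of relative progress guarantee the conclusion of the original theorem.

## 2. A Centered Nontangential Cutting Plane Algorithm

Fix a known $E>0$ with $f(x_0)-f^*\le E$, and let

$$U=\{u\ge0:-ug(x_0)\le2E\},\qquad W=f(x_0)-\min_{u\in U}L(u).$$

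The set $U$ is a simplex with nonempty interior. Since $L\le\ell(x_0,\cdot)$, we have $W\ge2E$.

A *modulus* is a convex, 1-Lipschitz function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(s)>0$ for $s>0$. It follows that $\varphi(s)\le s$ and that $\varphi(s)$, $\varphi(s)/s$ and $s-\varphi(s)$ are nondecreasing. The map $\Gamma$ *has modulus* $\varphi$ if

$$\ell(x,u)\le\ell(y,u)-\varphi\big(\ell(y,u)-L(u)\big)\tag{2}$$

for all $y\in X$, $u\in U$ and $x\in\Gamma(y,u)$. This requires no more than the original conditions.

**Lemma 1:** A map satisfying (a) and (b) has a modulus.

**Proof:** Let $\psi(s)$ be the infimum of $\ell(y,u)-\ell(x,u)$ over $y\in X$, $u\in U$ and $x\in\Gamma(y,u)$ with $\ell(y,u)-L(u)\ge s$, where $\inf\emptyset=\infty$. Then $\psi$ is nonnegative and nondecreasing.

Suppose $\psi(s)=0$ for some $s>0$. By compactness, a minimizing sequence has a cluster point $(y,u,x)$. Continuity gives $\ell(x,u)=\ell(y,u)\ge L(u)+s$. Condition (a) then gives $x\in\Gamma(y,u)$, contrary to (b).

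Let $C>0$ bound $\ell-L$ on $X\times U$. The function $\varphi(s)=\int_0^s\min\{1,\psi(t)/C\}\,dt$ is a modulus, and $\varphi\le\psi$ on $[0,C]$. This yields (2). □

For $0<\varepsilon\le E$, define

$$T(\varepsilon)=\int_\varepsilon^E\frac{ds}{\varphi(s)}.$$

The integral of $1/\varphi$ over $[s-\varphi(s),s]$ is at least one. Thus $\lceil T(\varepsilon)\rceil$ applications of $\Gamma$ reduce the gap of a fixed subproblem from $E$ to $\varepsilon$. Two standard examples are the following.

- A projected gradient step on smooth, strongly convex subproblems has $\varphi(s)=\theta s$, where $1/\theta$ bounds the condition number. Here $T(\varepsilon)=\theta^{-1}\ln(E/\varepsilon)$.
- A Frank–Wolfe step with line search has $\varphi(s)=\max_{0\le t\le1}(ts-\beta t^2/2)$, where $\beta\ge E$ bounds the curvature constant. Here $T(\varepsilon)=2\beta(1/\varepsilon-1/E)$.

Let $S\subset R^m$ be a polytope with nonempty interior. Its *center* and *size* $\nu(S)$ are either its centroid and volume, or the center and volume of its largest inscribed ellipsoid. One choice is fixed throughout. In both cases $\nu$ is monotone, translation invariant and homogeneous of degree $m$.

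A hyperplane through the center leaves on each side at most the fraction $1-1/e$ of the size in the first case (Grünbaum [1960]), and at most $0.845$ in the second (Khachiyan [1990]). Therefore

$$\nu(S')\le\exp(-1/6)\,\nu(S)\quad\text{for every polytope }S'\subset S\text{ that omits the center of }S.\tag{3}$$

**The centered nontangential cutting plane algorithm (CNCPA)**

Step 0: Start from $x_0$ with $k=1$ and $\eta_1=E$.

Step 1: Obtain $w_k$ and $y_k$ from M[$k$] as before. Let $u_k$ be the center of

$$S_k=\{u\ge0:\ \ell(x_i,u)\ge w_k-\eta_k,\ \ i=0,\dots,k-1\}.$$

Step 2: Take $x_k\in\Gamma(y_k,u_k)$. If $\ell(x_k,u_k)<w_k-\eta_k$, set $\eta_{k+1}=\eta_k$. If not, set $\eta_{k+1}=\eta_k/2$ and call $k$ a *halving iteration*. Increase $k$ by one and return to Step 1.

The algorithm applies $\Gamma$ once per cut and does not use $\varphi$, $W$ or $\varepsilon$. Centered, suboptimal master solutions also appear in Gondzio et al. [2013]. The idea that a cut need only exclude the current point from a level set appears in de Oliveira and Sagastizábal [2014].

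The sets $S_k$ are not nested, because they expand when $w_k$ falls. The next lemma charges this expansion to the decrease $d_k=w_k-w_{k+1}$.

**Lemma 2:** For every $k$, $S_k\subset U$ and $\nu(S_k)\ge(\eta_k/W)^m\nu(U)$. Moreover,

$$\ln\nu(S_{k+1})\le\ln\nu(S_k)+\frac{2md_k}{\eta_k}-\begin{cases}0&\text{if }k\text{ is a halving iteration,}\\1/6&\text{otherwise.}\end{cases}\tag{4}$$

**Proof:** For $t<w_k$, let $S_k(t)=\{u\ge0:\ell(x_i,u)\ge t\ \ \forall i<k\}$. This is a polytope with nonempty interior. Let $t'\le t<w_k$, and contract $S_k(t')$ toward an optimal $u$ of M[$k$] by the factor $(w_k-t)/(w_k-t')$. The image lies in $S_k(t)$, so

$$\nu(S_k(t'))\le\Big(\frac{w_k-t'}{w_k-t}\Big)^m\nu(S_k(t)).\tag{5}$$

Each $u\in S_k$ satisfies $\ell(x_0,u)\ge f^*-E\ge f(x_0)-2E$, and hence lies in $U$. Also $U\subset S_k(w_k-W)$ by (1) and the definition of $W$. The lower bound on $\nu(S_k)$ now follows from (5).

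Put $a=d_k/\eta_k$. Since $S_{k+1}\subset S_k(w_k-d_k-\eta_k)$, inequality (5) gives

$$\nu(S_{k+1})\le(1+a)^m\nu(S_k)\le\exp(ma)\,\nu(S_k).$$

This proves (4) for halving iterations, and also whenever $a\ge1/2$.

In the remaining case, $S'=S_{k+1}(w_k-\eta_k)$ lies in $S_k$ and omits $u_k$. Applying (5) with index $k+1$, and then (3), gives

$$\nu(S_{k+1})\le(1-a)^{-m}\nu(S')\le\exp(2ma-1/6)\,\nu(S_k).\qquad\square$$

**Theorem 1:** Let $\Gamma$ have modulus $\varphi$, and let $0<\varepsilon\le E$. Then CNCPA has a halving iteration $k$ with $\Delta_k\le\varepsilon$ and

$$k\le65\,m\,T(\varepsilon/2)+6\,m\ln(W/E).$$

Every $y_j$ with $j\ge k$ is feasible and $\varepsilon$-optimal. Furthermore, $\Delta_j\to0$, so every cluster point of $\{(y_j,u_j)\}$ solves P and D.

**Proof:** Because $s-\varphi(s)$ is nondecreasing, (1) and (2) imply

$$\varphi(\Delta_k)\le w_k-\ell(x_k,u_k).\tag{6}$$

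In particular, $\varphi(\Delta_k)\le\eta_k$ at a halving iteration.

Suppose that none of the iterations $1,\dots,N$ is a halving iteration with $\Delta_k\le\varepsilon$. Write $e_k=w_k-f^*$ and $\tau=T(\varepsilon/2)$. We claim that

$$2\eta_k\ge\varphi(\max\{e_k,\varepsilon\}),\qquad k=1,\dots,N+1.\tag{7}$$

This is clear if $\eta_k=E$. Otherwise, let $j<k$ be the last halving iteration before $k$. Then $2\eta_k=\eta_j\ge\varphi(\Delta_j)$, where $\Delta_j>\varepsilon$ and $\Delta_j\ge e_j\ge e_k$. This proves (7).

Since $d_k=e_k-e_{k+1}$ and $\varepsilon/\varphi(\varepsilon)\le2\int_{\varepsilon/2}^{\varepsilon}ds/\varphi(s)$, it follows that

$$\sum_{k=1}^N\frac{d_k}{\eta_k}\le2\int_0^E\frac{ds}{\varphi(\max\{s,\varepsilon\})}=2\Big(\frac{\varepsilon}{\varphi(\varepsilon)}+T(\varepsilon)\Big)\le4\tau.$$

Let $N_0$ count the halving iterations among the first $N$, so that $\eta_{N+1}=2^{-N_0}E$. By (7),

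$$N_0\ln2\le\ln\frac{2E}{\varepsilon}+\ln\frac{\varepsilon}{\varphi(\varepsilon)}\le2\tau.$$

The last step uses $\varphi(s)\le s$ for the first term and $\ln t\le t/2$ for the second. Summing (4) and using the size bounds of Lemma 2 yields

$$\frac{N-N_0}{6}\le m\ln\frac{W}{\eta_{N+1}}+8m\tau\le m\ln\frac WE+10m\tau.$$

As $N_0\le3\tau$ and $\tau\ge\ln2>1/2$, we obtain $N+1\le65m\tau+6m\ln(W/E)$. This proves the first assertion. The second follows from (1).

If there were only finitely many halving iterations, (4) would force $\nu(S_k)\to0$ while $\eta_k$ is eventually constant. Lemma 2 excludes this, so $\eta_k\to0$. For $j>k$ we have $\ell(x_k,u_j)\ge w_j-\eta_j$, and (6) gives

$$\varphi(\Delta_k)\le(w_k-w_j)+\eta_j+\|g(x_k)\|\,\|u_j-u_k\|.$$

The right side tends to zero when $k$ and $j$ are consecutive members of a subsequence along which $u_k$ converges. Every subsequence contains such a subsequence, so $\Delta_k\to0$. □

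Only applications of $\Gamma$ are counted here. The centers are assumed exact. Finding the ellipsoid center is a convex program whose size does not depend on $n$.

## 3. A Lower Bound

Fix $m$, $E$ and a modulus $\varphi$. Call an instance *admissible* if $f(x_0)-f^*\le E$, $W\le(2m+1)E$, and $\Gamma$ satisfies (a) and (b) and has modulus $\varphi$.

A *method* is a deterministic procedure that knows $m,E,\varphi,\varepsilon,f,g$ and $x_0$, but not $X$. In one *call*, it submits a point $y$ and any $u\ge0$, and receives some $x\in\Gamma(y,u)$. All other computation is free. It *succeeds with $N$ calls* if, on every admissible instance and for every choice of answers, it submits only points of $X$, makes at most $N$ calls, and returns a feasible $\hat y$ with $f(\hat y)\le f^*+\varepsilon$.

The proof below uses a resisting oracle on shrinking boxes, in the manner of Nemirovski and Yudin [1983]. The added difficulty is that a method may transfer progress made on one cut to another by perturbing $u$. The oracle prevents this by keeping the weights of all unfinished cuts within a factor of two of each other.

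**Theorem 2:** Let $m\ge4$ and $0<\varepsilon\le E/512$. If a method succeeds with $N$ calls, then

$$N\ge\frac{m\,T(512\varepsilon)}{1000}.$$

**Proof:** Let $n=m+1$, and let $f,g_1,\dots,g_m$ be the coordinate functions. Identify a point $x$ with the affine function $x(u)=f(x)+ug(x)$. Write $\bar u$ for the mean of the components of $u$, and take

$$x_0(u)=E-\tfrac12E\bar u.$$

The polytope $X$ is chosen at the end. The set $\Gamma(y,u)$ will consist of all $x\in X$ satisfying (2), for any $u\ge0$. This map contains the subproblem solutions, has a closed graph, and satisfies (b).

*Stages.* The oracle works in stages $r=1,2,\dots$, with parameters

$$\rho_r=8^{1-r},\qquad\lambda_r=\tfrac12E\,8^{1-r},\qquad s_r=\lambda_r\rho_r,\qquad\theta_r=\varphi(s_r)/s_r.$$

Stage $r$ begins with a number $b_r$, a vector $c_r\ge0$, and a polytope $K_r$ containing $x_0$ and all earlier answers. These satisfy

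$$x(u)\ge b_r+s_r\qquad\forall x\in K_r,\ \ u\in c_r+[0,\rho_r]^m.\tag{8}$$

Initially $b_1=0$, $c_1=0$ and $K_1=\{x_0\}$. Dropping the index $r$ from the parameters, put $v=u-c$ and define

$$a_j(u)=b+\lambda(\bar v-v_j),\quad j=1,\dots,m,\qquad A_r(u)=\min_ja_j(u).$$

The average of the $a_j$ is the constant function $b$, so $A_r\le b$.

During the stage, the oracle keeps an index set $J$ and weights $h_j\in[1/16,1/8]$ for $j\in J$. It starts with $J=\{1,\dots,m\}$ and $h_j=1/16$. These data define two polytopes:

$$B=\operatorname{conv}\big(K_r\cup\{a_j+s:1\le j\le m\}\cup\{a_j:j\notin J\}\big),$$

$$K=\operatorname{conv}\Big(B\cup\bigcup_{j\in J}\big((1-h_j)B+h_ja_j\big)\Big).$$

Raising a weight or deleting an index from $J$ can only enlarge $K$.

*Answers.* Consider a call $(y,u)$ with $y\in K$. Let $\kappa=\min_{x\in K}x(u)$ at the time of the call. Let $z$ minimize $x(u)$ over $B$, and put $\gamma=z(u)-A_r(u)$. Since $B$ contains every $a_j+s$, we have $\gamma\le s$.

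If $\gamma\le0$, then $\kappa=z(u)$, and the oracle answers $z$.

If $\gamma>0$, choose $i$ with $a_i(u)=A_r(u)$. Then $a_i\notin B$, so $i\in J$. Choose $j\in J$ to maximize $h_j(z(u)-a_j(u))$. This maximum is at least $h_i\gamma\ge\gamma/16$, while $h_j\le1/8$. Hence

$$\kappa=z(u)-h_j\big(z(u)-a_j(u)\big),\qquad z(u)-a_j(u)\ge\gamma/2.$$

The oracle proceeds in one of two ways.

- If $h_j+2\theta\le1/8$, it raises $h_j$ by $2\theta$ and answers $(1-h_j)z+h_ja_j$ with the new weight. The value of this answer at $u$ is at most $\kappa-\theta\gamma$.
- Otherwise an *overflow* occurs. It deletes $i$ and $j$ from $J$ and answers $a_i$.

When $\gamma>0$, we have $0\le\kappa-A_r(u)\le\gamma\le s$, and so $\varphi(\kappa-A_r(u))\le\theta\gamma$. Together with $\varphi(t)\le t$, this shows that in every case the answer $x$ satisfies

$$x(u)\le\kappa-\varphi\big(\kappa-\min\{\kappa,A_r(u)\}\big).\tag{9}$$

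The answer always lies in the updated $K$.

*Length of a stage.* The stage ends with overflow number $\lfloor m/4\rfloor$, so $|J|\ge m/2$ throughout. An index $j$ that overflows has been selected more than $1/(32\theta)$ times, counting the overflow itself. Different overflows have different indices $j$. Since $\lfloor m/4\rfloor\ge m/7$, a completed stage contains at least

$$\frac{m}{224}\cdot\frac{s_r}{\varphi(s_r)}\tag{10}$$

calls.

*Passing to the next stage.* At any moment of the stage, let $c'=c+(7\rho/8)\mathbf 1_J$, where $\mathbf 1_J$ is the indicator vector of $J$. The box $Q=c'+[0,\rho/8]^m$ lies inside the box of (8).

On $Q$ we have $\bar v\ge7\rho/16$. Also $v_j\le\rho$ for all $j$, and $v_j\le\rho/8$ for $j\notin J$. Therefore $a_j\ge b-9s/16$ for all $j$, and $a_j\ge b+5s/16$ for $j\notin J$. Using (8), every member of $B$ is at least $b+5s/16$ on $Q$. As $h_j\le1/8$,

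$$x(u)\ge b+\Big(\frac78\cdot\frac5{16}-\frac18\cdot\frac9{16}\Big)s=b+\frac{13}{64}s\qquad\forall x\in K,\ \ u\in Q.\tag{11}$$

When the stage ends, set $K_{r+1}=K$, $c_{r+1}=c'$ and $b_{r+1}=b+s/8$. Since $b_{r+1}+s_{r+1}=b+9s/64$, inequality (11) gives (8) for the new stage.

Put $d=c'-c\in[0,\rho]^m$. The functions of the new stage satisfy, for every $u$,

$$a_j^{\rm new}(u)=b+\frac s8+\frac\lambda8\big[(\bar v-v_j)-(\bar d-d_j)\big]\ge\frac78b+\frac18a_j(u)\ge A_r(u).$$

Thus $A_1\le A_2\le\cdots$ everywhere.

*Consistency.* Stop the process at any moment, say in stage $t$. Let $X$ be either the current $K$ or $\operatorname{conv}(K\cup\{b_t\})$, where $b_t$ is viewed as a constant function. For each $r\le t$, every point of $X$ is a convex combination of points of $K_r$ and functions that are at least $A_r$. Hence

$$L(u)\ge\min\Big\{\min_{x\in K_r}x(u),\ A_r(u)\Big\}.\tag{12}$$

For a past call $(y,u)$ in stage $r$, this gives $\min\{\kappa,A_r(u)\}\le L(u)\le\kappa\le y(u)$. By (9) and the monotonicity properties of a modulus, its answer satisfies

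$$x(u)\le\kappa-\varphi(\kappa-L(u))\le y(u)-\varphi(y(u)-L(u)).$$

So every answer given belongs to the corresponding set $\Gamma(y,u)$.

With $r=1$, (12) reads $L\ge\min\{x_0,A_1\}$. Thus $f^*\ge L(0)\ge0=f(x_0)-E$. On $U=\{u\ge0:\bar u\le4\}$ it gives $L\ge-2mE$, so $W\le(2m+1)E$. Both choices of $X$ are therefore admissible.

*Conclusion.* If the method ever submitted or returned a point outside the current $K$, it would fail on the instance $X=K$. Hence it returns some $\hat y\in K$ after at most $N$ calls, say in stage $t$.

Choose $X=\operatorname{conv}(K\cup\{b_t\})$. The constant $b_t$ is a feasible point, so $f^*\le b_t$. Feasibility of $\hat y$ and (11) give, for $u\in Q$,

$$f(\hat y)\ge\hat y(u)>f^*+s_t/8.$$

Success thus requires $s_t<8\varepsilon$. Then $t\ge2$ and $s_{t-1}<512\varepsilon$, so the intervals $[s_r,64s_r]$ with $r<t$ cover $[512\varepsilon,E]$. Because $s/\varphi(s)$ is nonincreasing, the integral of $1/\varphi$ over $[s_r,64s_r]$ is at most $(s_r/\varphi(s_r))\ln64$. Summing (10) over the completed stages gives

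$$N\ge\frac{m\,T(512\varepsilon)}{224\ln64}\ge\frac{m\,T(512\varepsilon)}{1000}.\qquad\square$$

**Corollary:** Let $m\ge4$ and $0<\varepsilon\le E/\max\{512^2,2m+1\}$. The least number $N^*$ of calls with which a method succeeds satisfies

$$\frac{m\,T(512\varepsilon)}{1000}\le N^*\le71\,m\,T(\varepsilon/2),$$

and CNCPA achieves the upper bound. For the two moduli in Section 2,

$$N^*=\Theta\Big(\frac m\theta\ln\frac E\varepsilon\Big)\qquad\text{and}\qquad N^*=\Theta\Big(\frac{m\beta}{\varepsilon}\Big),$$

respectively, with absolute constants.

**Proof:** On admissible instances, $\ln(W/E)\le\ln(E/\varepsilon)\le T(\varepsilon/2)$. Apply Theorems 1 and 2, and substitute the two formulas for $T$. □

The lower bound concerns the worst map with a given modulus. It does not apply to methods that know $X$ and use gradients directly, which can avoid the factor $m$ in gradient evaluations (e.g., Zhang and Lan [2022]). Randomized methods are not covered by Theorem 2.

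## 4. The Algorithm Without Centering

This section concerns the original NCPA, in which Step 1 may return any optimal solution of M[$k$]. Each $u_k$ lies in $U$, because $\ell(x_0,u_k)\ge w_k\ge f^*$. Let $R$ be the diameter of $U$ and $G=\max_{x\in X}\|g(x)\|$. The definition of $U$ gives $GR\ge2E$. Let $\delta_k=w_k-\ell(x_k,u_k)$ be the depth of cut $k$. Below, $C_m$ denotes positive constants depending only on $m$.

**Theorem 3:** Let $m\ge2$. In any infinite run of NCPA with arbitrary points $x_k\in X$ such that $\delta_k\ge0$,

$$\sum_k\delta_k^{(m+1)/2}\le C_m(GR)^{(m+1)/2}.$$

In particular, if $\Gamma$ has modulus $\varphi$, at most $C_m(GR/\varphi(\varepsilon))^{(m+1)/2}$ iterations have $\Delta_k\ge\varepsilon$.

**Proof:** Write $p_k=g(x_k)$. For $j>k$, feasibility in M[$j$] gives

$$w_j\le w_k-\delta_k+p_k(u_j-u_k).\tag{13}$$

If $\delta_k\ge2R\|p_k\|$, then $\delta_k\le2(w_k-w_{k+1})$. Such depths sum to at most $2E\le GR$, so they contribute at most $(GR)^{(m+1)/2}$.

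Group the other indices by the value $\sigma\in\{G/2,G/4,\dots\}$ for which $\sigma<\|p_k\|\le2\sigma$. Fix $\sigma$. On the ball $\|z\|\le2R$, define for every $k$

$$F_k(z)=\sup_{j\ge k}\{w_j-\sigma\|z-u_j\|\}.$$

These functions are nonincreasing in $k$ and lie between $f^*-3\sigma R$ and $f^*+E$.

Let $k$ belong to the group, and put $v=-p_k/\|p_k\|$. Take the convex combination of (13) and $w_j\le w_k$ with weight $\sigma/\|p_k\|\ge1/2$ on (13). The result is

$$w_j\le w_k-\delta_k/2-\sigma v(u_j-u_k),\qquad j>k.$$

Since $\|z-u_j\|\ge v(z-u_j)$, it follows that $F_{k+1}(z)\le w_k-\delta_k/2-\sigma v(z-u_k)$. Consequently,

$$F_k(z)-F_{k+1}(z)\ge\delta_k/2-\sigma\big(\|z-u_k\|-v(z-u_k)\big).\tag{14}$$

Consider the cylinder of points $z=u_k+tv+z'$ with $R/4\le t\le R/2$, $z'\perp v$ and $\|z'\|^2\le\delta_kR/(8\sigma)$. It lies in the ball because $\delta_k<4\sigma R$ and $\|u_k\|\le R$. On it,

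$$\|z-u_k\|-t\le\frac{\|z'\|^2}{2t}\le\frac{\delta_k}{4\sigma},$$

so the right side of (14) is at least $\delta_k/4$. The volume of the cylinder is $R(\delta_kR/\sigma)^{(m-1)/2}$ times a constant depending on $m$. Integrating $F_k-F_{k+1}$ over the ball and summing over the group gives

$$\sum_{k\text{ in the group}}\delta_k^{(m+1)/2}\le C_m(\sigma R)^{(m-1)/2}(E+3\sigma R).$$

Here $E+3\sigma R\le2GR$, and the sum over $\sigma$ is a convergent geometric series because $m\ge2$. This proves the first assertion. The second follows from (6), which also holds for NCPA. □

Now let the effort spent on the subproblem vary with $k$. Given $\theta_k\in(0,1)$, a *$\{\theta_k\}$-run* is an infinite run of NCPA in which Step 2 returns any $x_k\in X$ with

$$\ell(x_k,u_k)-L(u_k)\le(1-\theta_k)\big(\ell(y_k,u_k)-L(u_k)\big).\tag{15}$$

No closedness is assumed. Series conditions of a similar kind occur for weak greedy algorithms (Temlyakov [2000]). The counterexample below follows Nemirovski's idea of cutting caps from a flat optimal face.

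**Theorem 4:** Let $m\ge2$ and $\theta_k\in(0,1)$. The following are equivalent:

i) On every problem P with $m$ constraints, every $\{\theta_k\}$-run has a subsequence of $\{(y_k,u_k)\}$ converging to optimal solutions of P and D.

ii) $\sum_k\theta_k^{(m+1)/2}=\infty$.

**Proof:** By (1) and (15), $\delta_k\ge\theta_k\Delta_k$. Under (ii), Theorem 3 forces $\liminf\Delta_k=0$, and compactness gives (i).

Now suppose that the series converges. Let $V_m\theta^{(m+1)/2}$ be the volume of a cylinder in $R^m$ with height $2m\theta$ and radius $2m\sqrt\theta$. Choose $k_0\ge1$ so that $\theta_k\le1/2$ for $k>k_0$ and

$$V_m\sum_{k>k_0}\theta_k^{(m+1)/2}<\operatorname{vol}\{u\ge0:\bar u\le\theta_1\}.\tag{16}$$

Put $\omega_k=\prod_{i\le k}(1-\theta_i)$ and $\omega=\omega_{k_0}$. Identify points with affine functions as in Section 3, and take

$$x_0(u)=1-\bar u,\qquad X=\operatorname{conv}\big(\{x_0\}\cup\{x:0\le f(x)\le2,\ \|g(x)\|\le\omega/m\}\big).$$

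Then $L(u)=\min\{1-\bar u,\,-\omega\|u\|/m\}$ and $f^*=0$.

For $k\le k_0$, take $u_k=0$ and $y_k=x_{k-1}$, and let $x_k$ be the constant $\omega_k$. These choices are optimal for the master problem and satisfy (15).

For $k>k_0$, let $Z_k=\{u\ge0:x_i(u)\ge\omega\ \ \forall i<k\}$. The first of these sets is $\{u\ge0:\bar u\le1-\omega\}$. It contains the simplex in (16) and lies in the ball $\|u\|\le m$.

As long as $Z_k$ has positive volume, $w_k=\omega$ and $Z_k$ is the set of optimal $u$ in M[$k$]. Take $y_k=x_{k_0}$, let $u_k$ be a point of $Z_k$ of largest norm, and set

$$v_k=\frac{u_k}{\|u_k\|},\qquad x_k(u)=\omega(1-2\theta_k)-\frac\omega m\,v_k(u-u_k).$$

Then $x_k\in X$. Since $L(u_k)\ge-\omega$ and $x_k(u_k)=\omega-2\omega\theta_k$, condition (15) holds.

Every $u\in Z_k\setminus Z_{k+1}$ satisfies $\|u\|\le\|u_k\|\le m$ and $v_ku>\|u_k\|-2m\theta_k$. These points lie in a cylinder of height $2m\theta_k$ and radius $2m\sqrt{\theta_k}$. By (16), every $Z_k$ has positive volume. The run is therefore infinite, and $f(y_k)=\omega>f^*$ for all $k>k_0$. So (i) fails. □

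For a constant $\theta_k=\theta\le1/2$, the same construction can start with $k_0=1$ and $x_1\equiv\omega=1/2$. It keeps the error at $1/2$ for at least $\theta^{-(m+1)/2}/C_m$ iterations, on an instance with $E=1$, $W=2$ and $GR\le C_m$. The exponent of $1/\theta$ in Theorem 3 is thus exact when the choice among optimal master solutions is arbitrary. On the same instance, Theorem 1 shows that CNCPA reaches any fixed accuracy in $O(m/\theta)$ iterations.
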